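\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\He}{\mathsf{He}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Op}{O_{\prec}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\title[Freezing of online SGD]{A sharp threshold for the freezing of online SGD on independent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

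\begin{document}

\begin{abstract}
We consider online stochastic gradient descent (SGD) on the square loss of a single-index model in dimension $d$. With Gaussian inputs, a link of information exponent $k\ge2$ is learned from about $d^{k-1}$ samples. For $k\ge3$ it has been open whether this persists when the inputs have independent non-Gaussian coordinates and the target is spread over those coordinates. We show that it can fail by a superpolynomial margin, and we locate the threshold. Let $r\ge3$ be the order of the first non-zero higher cumulant of the inputs, assumed even, and let the link be an even or odd polynomial. If $k<r$, SGD succeeds with the Gaussian sample exponent. Under an explicit sign condition, it still succeeds in polynomial time if $k=r$, but if $k>r$ it needs $\exp(d^{\varepsilon})$ samples at every constant step size. For instance, with Laplace inputs SGD learns the $k$th Hermite polynomial in polynomial time if and only if $k\le4$. Every symmetric non-Gaussian law with exponential tails admits links on which SGD fails in this way. The failure occurs although the iterates stay delocalized and the pre-activations stay asymptotically Gaussian throughout.
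\end{abstract}

\maketitle

\section{Introduction}

The single-index model is the standard test of how stochastic gradient descent (SGD) finds a hidden direction in high dimensions. The label is $f(v\cdot X)$ for a known link $f$ and an unknown unit vector $v\in\R^d$, and one fits $v$ by online SGD from a random start. For Gaussian inputs the outcome is decided by the \emph{information exponent} $k$, the degree of the first non-constant Hermite component of $f$. Up to logarithms, the number of samples is $d^{\max(k-1,1)}$ \cite{BGJ21}; see also \cite{DH18}. In particular, every polynomial link is learned in polynomial time.

Bruna, Pillaud-Vivien and Zweig \cite{BPZ23} asked how much of this theory survives for other inputs. They extended it to spherically symmetric laws. Without spherical symmetry their guarantees require $k\le2$. For inputs with independent coordinates they gave a heuristic argument, resting on the conjecture that the iterates stay spread over the coordinates. The reason to expect Gaussian behavior is that projections of $X$ on such \emph{delocalized} vectors obey a central limit theorem.

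This expectation has since been confirmed on short time scales. Gheissari and Jagannath \cite{GJ25} proved that delocalization persists for a small multiple of $d\log d$ steps, as long as the parameter stays bounded. They deduced that the ODE limit of SGD is the Gaussian one, and showed that the fluctuations around it need not be. Young \cite{You26} proved learning at the Gaussian rate for $k=1$, gave a counterexample whose target is a single coordinate, and left higher exponents open because they require much longer horizons.

We are therefore left with the following question. If the inputs have independent coordinates, and both the target and the initialization are delocalized, does the information exponent still determine how many samples SGD needs? We show that it does only up to a threshold set by the cumulants of the inputs.

\subsubsection*{Our contributions}
Let $r$ be the order of the first non-zero cumulant of an input coordinate beyond its variance. We assume that $r$ is even, as it is for every symmetric law.
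\begin{itemize}
\item (Above the threshold) Theorem~\ref{thm:lower} shows that if $k>r$ and an explicit constant $c_*$ is positive, then the overlap with $v$ stays at the level of a random guess for $\exp(d^\varepsilon)$ steps. This holds at every step size, with no added noise. The iterates remain delocalized for all of this time.
\item (Up to the threshold) Theorem~\ref{thm:upper} shows that the threshold is sharp. If $k<r$, the Gaussian sample exponent is attained. If $k=r$ and $c_*>0$, polynomially many samples still suffice.
\end{itemize}
The mechanism is that the $r$th cumulant puts each coordinate of the parameter in a double-well potential. For $k>r$ the signal is too weak to move a coordinate from one well to the other. A larger step size lets the coordinates hop between wells, but the same noise then erases the signal.

\subsection{Setting}
Let $X\in\R^d$ have i.i.d.\ coordinates with law $\nu$, and let
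\[
L(\theta,X)=\tfrac12\big(f(\theta\cdot X)-f(v\cdot X)\big)^2,\qquad \|\theta\|=\|v\|=1 .
\]
Write $\nabla L$ for the spherical gradient in $\theta$. As in \cite{BGJ21,BPZ23}, online SGD with step size $\delta>0$ starts from $\theta_0$ uniform on the sphere and uses an independent sample at each step:
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\frac{\theta_t-\delta\nabla L(\theta_t,X^{t+1})}{\|\theta_t-\delta\nabla L(\theta_t,X^{t+1})\|}.
\end{equation}
Its progress is measured by the overlap $m_t=v\cdot\theta_t$. Let $G$ be a standard Gaussian variable, let $\He_j$ be the $j$th Hermite polynomial, and let $\kappa_j$ be the $j$th cumulant of $\nu$. The following is in force throughout.

\begin{assumption}\label{ass}
The law $\nu$ and the link $f$ do not depend on $d$, and:
\begin{enumerate}
\item $\nu$ is non-Gaussian, with mean zero, variance one and $\E e^{c|X_1|}<\infty$ for some $c>0$. The integer $r=\min\{j\ge3:\kappa_j\ne0\}$ is even.
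\item $f$ is a non-constant polynomial that is even or odd.
\item The targets $v=v^{(d)}$ satisfy $\sup_d d^{-1}\sum_i|\sqrt d\,v_i|^p<\infty$ for every $p\ge1$.
\end{enumerate}
\end{assumption}
The third condition holds for $v=d^{-1/2}\mathbf 1$, and almost surely for uniformly random targets. Adding a constant to $f$ does not change $L$, so we take $\E f(G)=0$. The information exponent is $k=\min\{j:\E f^{(j)}(G)\ne0\}$.

\begin{defn}
The pair $(\nu,f)$ is \emph{flattening} if $c_*>0$, where
\[
c_*=\frac{\kappa_r\,\E[(f^2)^{(r)}(G)]}{2(r-1)!}=\frac{\kappa_r\,\E[f(G)^2\He_r(G)]}{2(r-1)!}.
\]
\end{defn}
The population loss contains the term $(c_*/r)\sum_i\theta_i^r$. For a flattening pair, this term favors vectors whose coordinates all have the same magnitude.

\subsection{The freezing threshold}
Our main result is the following lower bound.

\begin{thm}[Freezing at every step size]\label{thm:lower}
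Suppose that $(\nu,f)$ is flattening and $k>r$. For every $\zeta>0$ there is $\varepsilon>0$ such that, as $d\to\infty$,
\[
\inf_{\delta>0}\ \PP\Big(|m_t|\le d^{-1/2+\zeta}\ \text{ and }\ \|\theta_t\|_\infty\le d^{-1/2+\zeta}\ \text{ for all }t\le\exp(d^\varepsilon)\Big)\longrightarrow1 .
\]
\end{thm}

The condition $k>r$ cannot be weakened.

\begin{thm}[Recovery up to the threshold]\label{thm:upper}
Fix $\zeta>0$. In each of the following cases, with probability bounded away from zero as $d\to\infty$, we have $m_t\ge1/2$ for some $t\le n_*$.
\begin{enumerate}
\item $k<r$, $\delta=d^{-\max(k,2)/2-\zeta}$ and $n_*=d^{\max(k-1,1)+2\zeta}$.
\item $k=r$, $(\nu,f)$ is flattening, $\delta=d^{-k/2-1-\zeta}$ and $n_*=d^{k+2\zeta}$.
\end{enumerate}
\end{thm}

Thus, for a flattening pair, some step size gives weak recovery in polynomial time with non-vanishing probability if and only if $k\le r$.

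\subsubsection{Proof outline}
Put $z=\sqrt d\,\theta$. Heuristically, while the overlap is small and after a change of time scale, the coordinates follow
\begin{equation}\label{eq:heur}
dz_i=(\lambda z_i-az_i^{r-1})\,ds+\sqrt{2T}\,dB_i,\qquad a+T=1,\qquad T/a\asymp\delta d^{r/2}.
\end{equation}
Here $\lambda$ is a random multiplier that keeps $z$ on the sphere. This system is invariant under sign changes of the coordinates, so it creates no overlap with $v$. However, SGD follows \eqref{eq:heur} only up to errors of order $d^{-1/2}$ per unit time, and these errors depend on $v$. We must show that they do not accumulate.

Section~\ref{sec:onestep} computes the drift and variance of one step, and Section~\ref{sec:deloc} proves delocalization. Section~\ref{sec:compare} compares the coordinates with a one-dimensional diffusion driven by the realized path of $\lambda$. The error grows only linearly in time, uniformly in $T$. Section~\ref{sec:long} passes to long times. At high temperature the diffusion forgets its sign quickly, and at very low temperature the signs freeze.

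The hardest case lies in between. When $T\asymp1/\log d$, coordinates do change wells in polynomial time, but at a rate that can be far smaller than the errors. There we show that $\lambda$ settles near a constant. We then construct a Lyapunov function in which the effect of every error is multiplied by the hopping rate itself. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}.

Several ingredients have precedents. Controlling $\|\theta_t\|_\infty$ through a coordinatewise drift estimate and a stopping time is the method of \cite{GJ25}; see also \cite{You26}, where the leading term of the drift is cancelled by a Stein identity. Fokker--Planck limits for the coordinates of online algorithms, on bounded time intervals, appear in \cite{WML17}. Our argument for $\lambda$ adapts the entropy method of Eberle, Niethammer and Schlichting \cite{ENS17} for constrained Fokker--Planck equations. The role of kurtosis in promoting or suppressing localization of weights was identified in \cite{IG22,LSG24}.

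\subsubsection{Relation to Gaussian equivalence}
Gaussian equivalence \cite{Goldt22} is the property that pre-activations remain jointly Gaussian during training. On the event of Theorem~\ref{thm:lower}, with $\zeta<1/2$, the central limit theorem shows that $(\theta_t\cdot X,v\cdot X)$ converges to a standard Gaussian pair, uniformly over $t\le\exp(d^\varepsilon)$. So Gaussian equivalence holds on every polynomial time scale. Nevertheless, SGD learns the Gaussian model on such a time scale and does not learn the true one. Delocalization alone therefore cannot justify transferring sample complexities from Gaussian inputs.

\subsubsection{Relation to other lower bounds}
For a fixed link, the SGD lower bounds of \cite{BGJ21} and of Barzilai and Shamir \cite{BS26} are of order $d^{k-1}$ up to logarithms. The superpolynomial bound in \cite{BS26} concerns a periodic link whose frequency grows with $d$. Here the link and the input law are fixed. The problem is also computationally easy, since the label is a polynomial of bounded degree in $X$.

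\subsection{Examples}
The Hermite links are the usual benchmark for the information exponent.

\begin{cor}
Let $\nu$ in Assumption~\ref{ass} be symmetric with $\E X_1^4>3$, for example a Laplace or logistic law, and let $f=\He_k$. For $k\le4$, SGD with a suitable step size weakly recovers $v$ in polynomial time with non-vanishing probability. For $k\ge5$, with probability $1-o(1)$ it does not do so within $\exp(d^\varepsilon)$ steps, whatever the step size.
\end{cor}
\begin{proof}
Here $r=4$ and $\kappa_4>0$, and $\E[\He_k(G)^2\He_4(G)]>0$ for $k\ge2$.
\end{proof}

The obstruction is not tied to the sign of the kurtosis.

\begin{cor}
For every $\nu$ as in Assumption~\ref{ass}, and every $k>r$, there is a polynomial link of information exponent $k$ for which the conclusion of Theorem~\ref{thm:lower} holds. This applies to every symmetric non-Gaussian law with variance one and an exponential moment.
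\end{cor}
\begin{proof}
The set $\{\kappa_r\He_r>0\}$ is open, symmetric and non-empty. Polynomials of distinct degrees are linearly independent on any interval. Hence there is a bounded $f_0$ supported in this set with $\E[f_0(G)\He_j(G)]=\mathbf 1\{j=k\}$ for $j\le k$. By symmetrizing, we may give $f_0$ the parity of $k$. Approximate $f_0$ in the Gaussian $L^4$ norm by polynomials of that parity, and delete their Hermite components of degree less than $k$. These components tend to zero, so a close enough approximation has exponent $k$ and $c_*>0$.
\end{proof}

\subsection{Further questions}
We treat constant step sizes, and leave time-varying schedules open. We do not treat odd $r$, or the case $c_*\le0$ with $k\ge r$. When $c_*<0$, the cumulant pushes the iterate towards sparse vectors and a different analysis is needed. We do not claim that the exponent in Theorem~\ref{thm:upper}(2) is optimal.

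\section{One-step estimates for delocalized parameters}\label{sec:onestep}

In this section we expand the mean and variance of the gradient, and record two martingale bounds. We first fix notation. Let
\[
\eta=d^{-1/2},\qquad z=\sqrt d\,\theta,\qquad w=\sqrt d\,v,\qquad \av{u\phi}=\frac1d\sum_iu_i\phi(z_i)
\]
for $u\in\R^d$ and a function $\phi$ on $\R$. A subscript $t$ means evaluation at $z_t$. Thus $\av{z^2}=1$ and $m=\av{wz}$. We write $\E_t$ for expectation given the history up to step $t$, and $\Delta Y_t=Y_{t+1}-Y_t$.

Set $D=d^\varepsilon$ and $N=\lfloor e^D\rfloor$. Constants $c,C$ never depend on $d$, $\delta$ or $\varepsilon$. We write
\[
A\prec B\quad\text{or}\quad A=\Op(B)\qquad\text{if}\qquad|A|\le D^CB\ \text{ for all large }d .
\]
Only finitely many such exponents $C$ occur. We choose $\varepsilon$ last, so small that each $D^C$ is negligible against the fixed powers of $d$ with which it is compared. By Assumption~\ref{ass}, $\|w\|_\infty\le D$ for large $d$.

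\subsection{The mean and variance of the gradient}
Let $x=\theta\cdot X$ and $y=v\cdot X$. Then
\[
\nabla L=g\,(X-x\theta),\qquad g=g(x,y)=\tfrac12(f^2)'(x)-f'(x)f(y).
\]
Let $\bE$ denote expectation when $(x,y)$ is replaced by two independent standard Gaussians. Put $\sigma^2=\bE g^2>0$, $\Gamma=\E[f'(x)f'(y)]$ and $\bar m=\max(|m|,\eta)$.

\begin{lem}\label{lem:drift}
Suppose $\|z\|_\infty\prec1$, and let $\iota=\min\{2,(k-r/2)_+\}$. Then
\begin{equation}\label{eq:drift}
-\sqrt d\,\E(\nabla L)_i=\Gamma(w_i-mz_i)+\eta^{r-2}\big[c_*(\av{z^r}z_i-z_i^{r-1})+e_i\big],
\end{equation}
where $\Gamma\prec\bar m^{k-1}$ and $e_i\prec\bar m^\iota$. If $k\ge2$, then also $\E(\nabla L)_i^2=\sigma^2+\Op(\eta+m^2)$.
\end{lem}

\begin{proof}
Comparing coefficients in the moment generating function of $(x,y)$ gives, for every polynomial $F$,
\begin{equation}\label{eq:edge}
\E F(x,y)=\bE\Big[\exp\Big(m\partial_1\partial_2+\sum_{j\ge r}\frac{\kappa_j}{j!}\sum_i(\theta_i\partial_1+v_i\partial_2)^j\Big)F\Big].
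\end{equation}
Only finitely many terms are non-zero. The operator of order $j\ge4$ in the exponent has coefficients $\prec\eta^{j-2}\le\bar m^{j/2}$. So every term of total order $j$ in the expanded exponential has coefficient $\prec\bar m^{j/2}$. Since $\bE[f^{(j)}(x)f^{(l)}(y)]=0$ unless $j,l\ge k$, we get
\begin{equation}\label{eq:cross}
\E[f^{(j)}(x)f^{(l)}(y)]\prec\bar m^{(k-(j+l)/2)_+}.
\end{equation}
This bounds $\Gamma$. We also get $\E F=\bE F+m\,\bE\partial_1\partial_2F+\Op(\bar m^2)$, and $\E F=\bE F+\Op(\eta^2)$ if $F$ depends only on $x$.

The cumulant expansion in one coordinate (see, e.g., \cite{LP09}) is exact for polynomials:
\[
\E[X_ig]=\sum_{j\ge1}\frac{\kappa_{j+1}}{j!}\,\E\big[(\theta_i\partial_1+v_i\partial_2)^jg\big].
\]
The term $j=1$ is $\theta_i\E\partial_1g-v_i\Gamma$, and the terms $2\le j\le r-2$ vanish. By \eqref{eq:cross}, the term $j=r-1$ is $c_*\theta_i^{r-1}+\Op(\eta^{r-1}\bar m^\iota)$. The term $j=r$ is $\Op(\eta^{r-1}\bar m^\iota)$, by \eqref{eq:cross} and because $(f^2)^{(r+1)}$ is odd. The remaining terms are $\Op(\eta^{r+1})$. Now apply $I-\theta\theta^\top$. This removes the multiple of $\theta$ and enlarges sup norms by a factor $\prec1$, which gives \eqref{eq:drift}.

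Deleting the $i$th summand from $x$ and $y$ makes $g$ independent of $X_i$, and changes $g$ by $\Op(\eta)$ in $L^8$. Hence $\E(\nabla L)_i^2=\E g^2+\Op(\eta)$. Finally,
\[
\partial_1\partial_2g^2=((f')^2)'(x)\,(f^2)'(y)-2(f(f')^2)'(x)\,f'(y).
\]
This has zero $\bE$-mean, since $(f^2)'$ is odd and $k\ge2$.
\end{proof}

\subsection{Truncation and martingale bounds}
Call a sample good if $|x|,|y|,\|X\|_\infty\le D^2$ and $\|X-x\theta\|^2\ge d/2$. By Bernstein's inequality, and the lower tail bound for sums of non-negative variables, a sample is bad with probability at most $e^{-cD^2}$, uniformly in $\theta$. From now on we replace $g$ by zero on bad samples. With probability $1-o(1)$ this does not affect the first $N$ steps. It changes the moments in Lemma~\ref{lem:drift} by less than any power of $d$, so that lemma remains valid. We gain the deterministic bounds
\[
g\prec1,\qquad \|\nabla L\|_\infty\prec|g|,\qquad v\cdot\nabla L\prec|g|,\qquad \|\nabla L\|^2\ge g^2d/2 .
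\]

Freedman's inequality \cite{Fre75} states that a martingale started at zero, with increments bounded by $J$ and predictable variation at most $V$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Jx))$. For long times we use the following drift bound, in the style of Hajek \cite{Haj82}.

\begin{lem}\label{lem:barrier}
Let $Y_t$ be adapted, let $\tau\le N$ be a stopping time, let $\alpha>0$, and let $Y_0\le A$. Suppose that for $t<\tau$ we have $Y_{t+1}\le\max(Y_t,A)+1/\alpha$, and
\begin{equation}\label{eq:barrier}
\E_te^{\alpha\Delta Y_t}\le1\qquad\text{whenever }A\le Y_t\le A+D^2/\alpha .
\end{equation}
Then $\PP(\max_{t\le\tau}Y_t>A+D^2/\alpha)\le4Ne^{-D^2}$. A sufficient condition for the inequality in \eqref{eq:barrier} is $\E_t\Delta Y_t+\alpha\E_t(\Delta Y_t)^2\le0$.
\end{lem}
\begin{proof}
Stopped at $\tau$ or on passing $A+D^2/\alpha$, the process $e^{\alpha(Y_t-A)}-3t$ is a supermartingale. Apply Markov's inequality. The last claim follows from $e^x\le1+x+x^2$ for $x\le1$.
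\end{proof}
These failure probabilities allow union bounds over $(dN)^C$ events, which we take without comment.

\section{The iterates stay delocalized}\label{sec:deloc}

In Sections~\ref{sec:deloc}--\ref{sec:long} we assume $c_*>0$ and $k>r$. To prove Theorem~\ref{thm:lower}, it suffices to show that with probability $1-o(1)$, uniformly in $\delta$,
\begin{equation}\label{eq:goal}
\|z_t\|_\infty\prec1\quad\text{and}\quad m_t\prec\eta\qquad\text{for all }t\le N .
\end{equation}
This section settles large step sizes, and reduces small ones to a bound on $m_t$. With $\rho=(1+\delta^2\|\nabla L\|^2)^{-1/2}$, the update \eqref{eq:sgd} reads
\begin{equation}\label{eq:update}
\Delta z=-(1-\rho)z-\rho\,\delta\sqrt d\,\nabla L .
\end{equation}

\subsection{Large step sizes}

\begin{prop}\label{prop:large}
If $\delta>1/d$, then \eqref{eq:goal} holds with probability $1-o(1)$.
\end{prop}
\begin{proof}
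Consider the processes $Y=\pm u\cdot z$, where $u$ is $v$ or a coordinate vector. With probability $1-o(1)$ they all start below $\log d$. Stop at time $N$, or when one of them exceeds $D^{C_1+3}$, where $C_1$ is chosen below.

Before stopping, Lemma~\ref{lem:drift} gives $\|\E_t\nabla L\|\prec\eta^2$. So for small $\varepsilon$ we have $\|\E_t\nabla L\|\le\eta$ and $\E_t\|\nabla L\|^2\ge\sigma^2d/2$. Also $\E_t\|\nabla L\|^4\le Cd^2$. Let $\beta=\min(\delta\sqrt d,1)\ge\eta$. The Paley--Zygmund inequality gives $\E_t(1-\rho)\ge c\beta^2$.

Write $\Delta Y=-(1-\rho)Y+\xi$. By truncation, $1-\rho\prec\beta^2$ and $\xi\prec\beta$. Moreover $\E_t\xi\prec\beta^2$. This is trivial if $\beta=1$, and otherwise $\E_t\xi=\mp\beta\,u\cdot\E_t\nabla L+\Op(\beta^3)$. The exponents in these three bounds do not depend on $C_1$.

Take $\alpha=D^{-C_1}$ and $A=1/(4\alpha)$. If $Y\ge A$, then $\alpha\Delta Y\le-(1-\rho)/4+\alpha\xi$, so
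\[
\E_te^{\alpha\Delta Y}\le1-\tfrac18\E_t(1-\rho)+\Op(\alpha\beta^2)\le1
\]
for $C_1$ large. Also $Y_{t+1}\le\max(Y_t,0)+|\xi|$. By Lemma~\ref{lem:barrier}, with probability $1-o(1)$ no process exceeds $2D^{C_1+2}$.
\end{proof}

\subsection{Small step sizes}
From now until the end of Section~\ref{sec:long}, let $\delta\le1/d$. Define a time step $h$ and weights $a,T>0$ by
\[
ah=\delta c_*\eta^{r-2},\qquad Th=\tfrac12\delta^2d\sigma^2,\qquad a+T=1 .
\]
Then $h\le C\eta^2$. Let $K=D^2$, let $C_0$ be a large constant depending only on $r$, and put
\[
\lambda_t=a\av{z^r}_t-T,\qquad b_\lambda(z)=\lambda z-az^{r-1},\qquad\Lambda=[a-T,\ aC_0-T].
\]
With $R=(C_0+1)^{1/(r-2)}$, we have
\begin{equation}\label{eq:confine}
b_\lambda(z)\le-z\qquad\text{for }z\ge R,\ \lambda\in\Lambda .
\end{equation}
Let $\tau$ be the minimum of $N$ and the first time at which one of the bounds
\begin{equation}\label{eq:tau}
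\|z_t\|_\infty\le K,\qquad\av{z^r}_t\le C_0,\qquad|m_t|\le\eta^{1-1/r}
\end{equation}
fails. Since $\av{z^r}\ge1$, we have $\lambda_t\in\Lambda$ for $t<\tau$.

\begin{lem}\label{lem:ito}
For $t<\tau$ and every $i$,
\begin{equation}\label{eq:step}
\E_t\Delta z_i=h\big(b_{\lambda_t}(z_i)+\Op(\eta)\big),\qquad\E_t(\Delta z_i)^2=2Th\big(1+\Op(\eta)\big),\qquad\Delta z_i\prec\sqrt{Th}.
\end{equation}
Let $\|u\|_\infty\prec1$, and let $\phi$ have a Lipschitz second derivative on $[-2K,2K]$. Write $\phi_j^*(z)$ for the essential supremum of $|\phi^{(j)}|$ within distance $\sqrt\eta$ of $z$. Then
\begin{align*}
\E_t\Delta\av{u\phi}&=h\av{u(T\phi''+b_{\lambda_t}\phi')}+\Op(h\eta)\,\av{|\phi'|+T\phi_2^*+T^{3/2}\phi_3^*},\\
\E_t(\Delta\av{u\phi})^2&\prec h\eta^2\av{T(\phi_1^*)^2+T^2(\phi_2^*)^2},\qquad\qquad\Delta\av{u\phi}\prec\eta\sqrt T\av{\phi_1^*}.
\end{align*}
\end{lem}
\begin{proof}
We have $1-\rho\prec Th$, and by \eqref{eq:update},
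\[
\Delta z_i=-\delta\sqrt d\,(\nabla L)_i-\tfrac12\delta^2\|\nabla L\|^2z_i+\Op((Th)^{3/2}).
\]
Since $k>r$, Lemma~\ref{lem:drift} gives $\Gamma\prec\bar m^{r}\le\eta^{r-1}$ and $e_i\prec\bar m^2\le\eta$. Together with the variance formula there, this proves \eqref{eq:step}.

For any predictable vector $p$ we have $\E_t(p\cdot\nabla L)^2\le C\|p\|^2$ and $(p\cdot z)^2\le d\|p\|^2$. Hence \eqref{eq:update} and $hd\le C$ give $\E_t(p\cdot\Delta z)^2\prec Th\|p\|^2$. The remaining claims follow by Taylor expansion of $\phi$, using this bound with $p_i=u_i\phi'(z_i)/d$, and $\sqrt h\le C\eta$.
\end{proof}

We call the step size \emph{cold} if $T\le D^{-6}$. In that case
\begin{equation}\label{eq:repel}
b_\lambda(z)\ge z/2\qquad\text{for }0\le z\le2/3,\ \lambda\in\Lambda .
\end{equation}
For every step size, define the length $\ell=\max(\sqrt T,\eta)$ and the weight $\omega(z)=z^2+\ell^2$.

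\begin{prop}\label{prop:deloc}
The following hold with probability $1-o(1)$.
\begin{enumerate}
\item Suppose the step size is cold. There is $\ell_1=o(1)$ with $\ell\le\ell_1\prec\ell$ such that, whenever $t\le t'\le\tau$ and $|z_{t,i}|\ge\ell_1$, the coordinate $z_{t',i}$ has the sign of $z_{t,i}$ and satisfies $|z_{t',i}|\ge\frac12\min(|z_{t,i}|,\frac12)$.
\item For all $t\le\tau$, we have $\av{z^r}_t\le C_0$, $\|z_t\|_\infty\le K$ and $\av{\omega^{-1/2}}_t\prec1$.
\end{enumerate}
\end{prop}
\begin{proof}
With probability $1-o(1)$, the initial point has $\|z_0\|_\infty\le\log d$ and $\av{z^r}_0\le C_0/2$, and at least $d/2$ of its coordinates have modulus at least $1/2$. It also has $\av{\omega^{-1/2}}_0\le D$, because this average has mean $O(\log d)$. We condition on such a point.

(1) Let $\ell_1=D^2\ell+D^C\eta$ with $C$ large. Suppose $z_{t,i}\ge\ell_1$ and put $p=\min(z_{t,i},1/2)$. While the coordinate lies in $[p/2,p]$, its drift is at least $hp/8$, by \eqref{eq:step} and \eqref{eq:repel}. Its increments have second moment at most $3Th$. Lemma~\ref{lem:barrier} applies from time $t$ to $Y=-z_i$, with $A=-p$ and $\alpha=2D^2/p$, because $p\ge D^2\sqrt T$. Negative coordinates are treated in the same way.

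(2) By Lemma~\ref{lem:ito} and $\av{z^2}=1$,
\begin{equation}\label{eq:energy}
\E_t\Delta\av{z^r}=-hr\Big[a\big\langle z^2(z^{r-2}-\av{z^r})^2\big\rangle+T\big(\av{z^r}-(r-1)\av{z^{r-2}}\big)\Big]+\Op(h\eta).
\end{equation}
Suppose $\av{z^r}\ge C_0/2$. By Jensen's inequality, the coefficient of $T$ in the bracket is at least one. In the cold case, stop also when fewer than $d/2$ coordinates have modulus at least $1/4$. By (1), with probability $1-o(1)$ this does not occur. At most $d/4$ coordinates have modulus above $2$, so at least $d/4$ have modulus in $[1/4,2]$. The coefficient of $a$ is then also at least one, for $C_0$ large.

In all cases, therefore, the drift is at most $-hD^{-6}$. The increments are $\prec\eta$, with second moment $\prec h\eta^2$. Lemma~\ref{lem:barrier} with $A=C_0/2$ and $\alpha=D^2$ gives $\av{z^r}_t\le C_0/2+1$.

By \eqref{eq:confine} and \eqref{eq:step}, Lemma~\ref{lem:barrier} applies to $\pm z_i$ with $A=D$ and $\alpha=2$. This gives $\|z_t\|_\infty\le K$. If the step size is not cold, then $\omega^{-1/2}\le D^3$. If it is cold, then $\omega(z_{t,i})^{-1/2}\prec1+\omega(z_{0,i})^{-1/2}$. This follows from (1) when $|z_{0,i}|\ge\ell_1$, and from $\ell_1\prec\ell$ otherwise.
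\end{proof}

Only the third bound in \eqref{eq:tau} can therefore fail, and it remains to show that $m_t\prec\eta$ for $t\le\tau$.

\section{Comparison with a one-dimensional diffusion}\label{sec:compare}

In this section we show that averages over coordinates follow a linear Kolmogorov equation, up to an error that grows linearly in time. For a piecewise constant path $\lambda(s)\in\Lambda$, consider
\begin{equation}\label{eq:sde}
dZ_s=b_{\lambda(s)}(Z_s)\,ds+\sqrt2\,\ell\,dB_s,\qquad\text{with generator }\cL_\lambda=\ell^2\partial^2+b_\lambda\partial .
\end{equation}
By \eqref{eq:confine}, $\E[|Z_{s'}|^p\mid Z_s=z]\le C_p(1+|z|)^p$ uniformly in $s\le s'$. Call $\psi$ a \emph{test function} if it is smooth, does not depend on $d$, and grows at most polynomially together with each of its derivatives. We will use only five test functions, and constants may depend on them.

\begin{lem}\label{lem:reg}
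Let $\psi$ be a test function and $\phi(s,z)=\E[\psi(Z_{s'})\mid Z_s=z]$. Then
\[
\omega(z)^{j/2}|\partial_z^j\phi(s,z)|\le C(1+|z|)^C\qquad\text{for }0\le j\le8,
\]
uniformly in $s\le s'$, in the step size and in the path $\lambda(\cdot)$.
\end{lem}
\begin{proof}
We use Bernstein's method. The noise is additive, and $b=b_{\lambda(s)}$ is a polynomial whose derivative is bounded above. So $\phi$ is smooth in $z$, its derivatives grow polynomially on bounded time intervals, and $(\partial_s+\cL)\phi=0$; see \cite[Chapter 1]{Cer01}. For $\phi_j=\partial_z^j\phi$,
\[
(\partial_s+\cL)\phi_j=-jb'\phi_j-\sum_{l=2}^j\binom jl b^{(l)}\phi_{j-l+1}.
\]
For $j\ge1$ the product rule gives
\[
(\partial_s+\cL)(\omega^j\phi_j^2)=2\ell^2\omega^j\phi_{j+1}^2+4\ell^2(\omega^j)'\phi_j\phi_{j+1}+\phi_j^2\,\cL\omega^j+2\omega^j\phi_j(\partial_s+\cL)\phi_j .
\]
The second term has modulus at most $\ell^2\omega^j\phi_{j+1}^2+C\ell^2\omega^{j-1}\phi_j^2$, and $\cL\omega^j\ge2jzb\,\omega^{j-1}$. With $W=az^{r-2}+\ell^2/\omega$, we have
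\[
\frac{zb}{\omega}-b'\ge(r-2)az^{r-2}-\frac{C_0\ell^2}{\omega},\qquad\omega^{(l-1)/2}|b^{(l)}|\le Ca\,\omega^{(r-2)/2}\le CW\quad(l\ge2).
\]
The last inequality is checked separately for $|z|\ge\ell$ and $|z|<\ell$. Put $\Phi_j=(\beta\omega)^{j/2}\phi_j$ for a constant $\beta\in(0,1)$. For $1\le j\le8$ we obtain
\[
(\partial_s+\cL)\Phi_j^2\ge\frac{\ell^2}{\beta\omega}\Phi_{j+1}^2+\Big(az^{r-2}-\frac{C\ell^2}{\omega}\Big)\Phi_j^2-C\sqrt\beta\,W\sum_{i=1}^j\Phi_i^2 .
\]
Also $(\partial_s+\cL)\Phi_0^2=2\ell^2\Phi_1^2/(\beta\omega)$. For $\beta$ small, $Q=\sum_{j=0}^8\Phi_j^2$ therefore satisfies $(\partial_s+\cL)Q\ge0$. Hence $Q(s,z)\le\E[Q(s',Z_{s'})\mid Z_s=z]\le C(1+|z|)^C$.
\end{proof}

For integers $t\le t'\le\tau$, let $P_{t,t'}=e^{h\cL_{\lambda_t}}\cdots e^{h\cL_{\lambda_{t'-1}}}$. This is the transition operator of \eqref{eq:sde} along the realized values of $\lambda$. It preserves parity. It depends on the future of the trajectory, so we need a martingale estimate that holds for all smooth functions at once.

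\begin{prop}\label{prop:compare}
With probability $1-o(1)$, the following hold for every test function $\psi$, both choices $u\in\{\mathbf 1,w\}$, and all $t\le t'\le\tau$:
\begin{equation}\label{eq:compare}
\av{u\psi}_{t'}=\av{uP_{t,t'}\psi}_t+\Op\big(\eta\,(1+(t'-t)h)\big).
\end{equation}
This remains true if $P_{t,t'}$ is built from any $\lambda_j'\in\Lambda$ with $\lambda_j'-\lambda_j\prec\eta$ for $t\le j<t'$. If $\psi$ is odd, then
\begin{equation}\label{eq:short}
\av{w\psi}_t\prec\eta\,(1+th).
\end{equation}
\end{prop}
\begin{proof}
Define
\[
\|\phi\|_n=\max_{j\le n}\sup_{|z|\le2K}\omega^{j/2}|\phi^{(j)}|,\qquad M_j(\phi)=\av{u\phi}_{j+1}-\av{u\phi}_j-h\av{u\cL_{\lambda_j}\phi}_j .
\]
First let $\phi$ be deterministic with $\|\phi\|_3\le1$. We have $(\ell^2-T)|\phi''|\le\eta\,\omega^{-1/2}$. So Lemma~\ref{lem:ito} gives $\E_jM_j(\phi)\prec h\eta(1+\av{\omega^{-1/2}}_j)$ for $j<\tau$. This is $\prec h\eta$ on the event of Proposition~\ref{prop:deloc}. The centered increments are $\prec\eta$, with conditional variance $\prec h\eta^2$. Let $(t'-t)h\le1$ and $x\ge1$. Freedman's inequality shows that, outside a further event of probability $e^{-xD^2}$,
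\begin{equation}\label{eq:fixed}
\sum_{t\le j<t'\wedge\tau}M_j(\phi)\prec x\eta .
\end{equation}

Introduce the coordinate $\mathsf y(z)=\operatorname{arsinh}(z/\ell)$, and let $\mathsf Y=\mathsf y(2K)\in[1,\log d]$. Since $\partial_{\mathsf y}=\sqrt\omega\,\partial_z$, the norm $\|\cdot\|_n$ is equivalent to the $C^n$ norm in $\mathsf y\in[-\mathsf Y,\mathsf Y]$, with constants depending only on $n$. The functions $F_p=\exp(\mathrm i\pi p\,\mathsf y/\mathsf Y)$, $p\in\mathbb Z$, satisfy $\|F_p\|_3\le C(1+|p|)^3$. Apply \eqref{eq:fixed} to their normalized real and imaginary parts with $x=1+|p|$, and take a union bound over $p,t,t'$.

We have $\mathsf Y-\mathsf y(K)\ge1/2$. After multiplication by an even cutoff, any smooth $\phi$ therefore agrees on $[-K,K]$ with a series $\sum_pc_pF_p$, where $c_p\prec\|\phi\|_6(1+|p|)^{-6}$. Summing over $p$ gives, simultaneously for all smooth $\phi$,
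\begin{equation}\label{eq:uniform}
\sum_{t\le j<t'}M_j(\phi)\prec\eta\|\phi\|_6\qquad\text{whenever }t\le t'\le\tau,\ (t'-t)h\le1 .
\end{equation}

Now fix any $t\le t'\le\tau$ and put $\psi_j=P_{j,t'}\psi$. We have $\|\cL_\lambda\phi\|_n\prec\|\phi\|_{n+2}$. With Lemma~\ref{lem:reg}, this gives
\[
\|\psi_j\|_6\prec1,\qquad\|\psi_{j+1}-\psi_j\|_6\prec h,\qquad\|\psi_j-\psi_{j+1}-h\cL_{\lambda_j}\psi_{j+1}\|_0\prec h\eta .
\]
These bounds also hold when $P$ is built from $\lambda'$. Telescoping,
\[
\av{u\psi}_{t'}-\av{u\psi_t}_t=\sum_{t\le j<t'}M_j(\psi_{j+1})+\Op\big(\eta(t'-t)h\big).
\]
Split the sum into blocks of at most $\lfloor1/h\rfloor$ steps. Summation by parts and \eqref{eq:uniform} bound each block by $\Op(\eta)$. This proves \eqref{eq:compare}.

Finally, given their moduli, the coordinates of $z_0$ have independent uniform signs. By Hoeffding's inequality, with probability $1-o(1)$ we have $\av{w\operatorname{Im}F_p}_0\prec(1+|p|)\eta$ for all $p$. An odd function expands in the $\operatorname{Im}F_p$, so $\av{w\phi}_0\prec\eta\|\phi\|_6$ for all odd $\phi$. Taking $\phi=P_{0,t}\psi$ in this bound and using \eqref{eq:compare} gives \eqref{eq:short}.
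\end{proof}

\section{The overlap stays small for stretched-exponential times}\label{sec:long}

We now bound $m_t$ for all $t\le\tau$, treating three ranges of the step size in turn. In each range we choose a window of $n$ steps, of duration $S=nh\prec1$. When we prescribe $S$, it is understood to be rounded up to a multiple of $h$. Pathwise estimates are made on the events of Propositions~\ref{prop:deloc} and~\ref{prop:compare}. Writing $\mathrm{id}(z)=z$, the latter gives
\begin{equation}\label{eq:window}
m_t\prec\eta\quad(t\le2n\wedge\tau),\qquad\quad m_{t+n}=\av{wP_{t,t+n}\mathrm{id}}_t+\Op(\eta)\quad(t+n\le\tau).
\end{equation}
So it suffices to bound $m_{t+n}$ when $t\ge n$ and $t+n\le\tau$.

\subsection{High temperature}\label{sec:hot}
Suppose $a\le1/(4C_0)$, and take $S=D$. Then $b_\lambda'\le-1/2$ for $\lambda\in\Lambda$. The odd function $P_{t,t+n}\mathrm{id}$ is therefore $e^{-S/2}$-Lipschitz, and \eqref{eq:window} gives $m_{t+n}\prec\eta$.

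\subsection{Low temperature}\label{sec:cold}
Suppose $T\le D^{-6}$, and take $S=D$. We write $\PP^z$ and $\E^z$ for the diffusion \eqref{eq:sde} started from $z$.

\begin{lem}\label{lem:cold}
For every path $\lambda(\cdot)$ and every $z$, we have $\PP^z(|Z_S|<3/5)\le\eta$. For $1/4\le z\le K$, we have $|\E^zZ_S-\E^{1/4}Z_S|\le\eta$.
\end{lem}
\begin{proof}
Let $\cE$ be the event $\ell\sup_{s\le S}|B_s|\le1/100$. Since $\ell\le D^{-3}$, we have $\PP(\cE^c)\le e^{-D}$. On $\cE$, by \eqref{eq:repel}, $|Z|$ cannot descend through a subinterval of $[0,2/3]$ of length $1/20$. By \eqref{eq:confine}, it cannot climb from $K$ to $K+1$.

On $[-2/3,2/3]$, \eqref{eq:repel} gives
\[
\cL_\lambda\log(z^2+8\ell^2)\ge\frac{z^2/2+2\ell^2}{z^2+8\ell^2}\ge\frac14 .
\]
As $\ell\ge\eta$, the mean exit time from this interval is at most $4\log d$, from any starting point and time. By the Markov property, the process exits before time $S$ except with probability $2^{-\lfloor D/(8\log d)\rfloor}$. On $\cE$ it then stays outside $(-3/5,3/5)$. This proves the first claim.

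For $1/4\le z\le K$, let $J_s=\partial_zZ_s>0$. By It\^o's formula, $J/Z$ has drift
\[
\frac JZ\Big(b_\lambda'(Z)-\frac{b_\lambda(Z)}Z+\frac{2\ell^2}{Z^2}\Big)=\frac JZ\Big(-(r-2)aZ^{r-2}+\frac{2\ell^2}{Z^2}\Big)\le-c\,\frac JZ
\]
until $Z$ hits $1/8$. On $\cE$ the process stays in $(1/8,K+1]$. Hence $\E[J_S\mathbf 1_\cE]\le4(K+1)e^{-cS}$. Integrate this in $z$, and bound the contribution of $\cE^c$ by the Cauchy--Schwarz inequality.
\end{proof}

Apply \eqref{eq:compare} between times $0$ and $n$ to a test function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-3/5,3/5)$. By Lemma~\ref{lem:cold}, all but $\Op(\eta d)$ coordinates have $|z_{n,i}|\ge1/2$. By Proposition~\ref{prop:deloc}(1), these coordinates keep their signs, and have modulus at least $1/4$, until time $\tau$.

Let $\psi$ be an odd test function equal to $\sgn$ outside $(-1/2,1/2)$. By Lemma~\ref{lem:cold}, for $1/4\le|z|\le K$ we have $P_{t,t+n}\mathrm{id}(z)=c_t\sgn(z)+O(\eta)$ with $|c_t|\le C$. On all of $[-K,K]$ this function is $\prec1$. Hence \eqref{eq:window} and \eqref{eq:short} give, for $t\ge n$,
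\[
m_{t+n}=c_t\av{w\psi}_n+\Op(\eta)\prec\eta .
\]

\subsection{Intermediate temperature: the multiplier settles}
In the remaining range, $a>1/(4C_0)$ and $T>D^{-6}$. Thus $\ell^2=T$ and $1/T\prec1$. The diffusion with constant $\lambda$ is reversible for the probability density
\[
\pi_\lambda=\mathcal Z_\lambda^{-1}e^{-U_\lambda/T},\qquad U_\lambda(z)=az^r/r-\lambda z^2/2 .
\]
Its spectral gap may be exponentially small in $1/T$. Even functions, however, relax quickly.

\begin{lem}\label{lem:lsi}
For $\lambda\in\Lambda$, $\pi=\pi_\lambda$ and every even function $q$,
\[
\Var_\pi(q)\le C\int(q')^2d\pi,\qquad\Ent_\pi(q^2)\le CT^{-2}\int(q')^2d\pi .
\]
\end{lem}
\begin{proof}
On $[0,\infty)$, the density increases up to a point $z_*\in[0,R]$ and then decreases. By \eqref{eq:confine}, $-\pi'(z)\ge z\pi(z)$ for $z\ge R$. Hence $\int_0^y z_*\pi\le C\pi(y)$ for $y\le z_*$, and $\int_y^\infty z\pi(z)\,dz\le C\pi(y)$ for $y\ge z_*$. Integrate the inequality $(q(z)-q(z_*))^2\le|z-z_*|\,|\int_{z_*}^z(q')^2|$ against $\pi$ over $z\ge0$, and use Fubini's theorem. This gives the first claim.

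For the second, suppose $\int q^2d\pi=1$, and put $u=q\sqrt\pi$ and $U=U_\lambda$. With norms taken for Lebesgue measure, $\|u\|_\infty^2\le\|u'\|_2$, so $\int u^2\log u^2\le\|u'\|_2^2$. We also have $\log\mathcal Z_\lambda\le C/T$, and
\[
\int(q')^2d\pi=\|u'\|_2^2+\int u^2\Big(\frac{(U')^2}{4T^2}-\frac{U''}{2T}\Big),\qquad\frac{(U')^2}{4T^2}-\frac{U''}{2T}\ge\frac UT-\frac C{T^2}.
\]
The last inequality holds because $a\ge c$ and $2r-2>r$. Since $\Ent_\pi(q^2)=\int u^2(\log u^2+U/T+\log\mathcal Z_\lambda)$, homogeneity gives
\[
\Ent_\pi(q^2)\le\int(q')^2d\pi+CT^{-2}\int q^2d\pi
\]
for all $q$. Rothaus' lemma \cite[Lemma 5.1.4]{BGL14} states that $\Ent_\pi(q^2)\le\Ent_\pi((q-\int q\,d\pi)^2)+2\Var_\pi(q)$. Combining these two inequalities with the first claim completes the proof.
\end{proof}

The second moment of $\pi_\lambda$ increases continuously from $0$ to $\infty$ as $\lambda$ ranges over $\R$. Let $\lambda_*$ be the value at which it equals one, and write $\pi_*=\pi_{\lambda_*}$. Stationarity applied to $z^2$ gives $\lambda_*=a\int z^rd\pi_*-T$. Applied to $z^r$, the computation in \eqref{eq:energy} gives $\int z^rd\pi_*\le(r-1)\int z^{r-2}d\pi_*$. So $\int z^rd\pi_*\le(r-1)^{r/2}$, and $\lambda_*\in\Lambda$.

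\begin{lem}\label{lem:lambda}
We have $\lambda_t-\lambda_*\prec\eta$ for all $t\le\tau$ with $th\ge D^{20}$.
\end{lem}
\begin{proof}
Let $t_0=t-\lceil D^{20}/h\rceil$. Let $\mu_{t_0}$ be the symmetrized empirical measure of the coordinates of $z_{t_0}$, convolved with $\mathcal N(0,\eta^2)$. For $t_0\le j\le t$ put $\mu_j=\mu_{t_0}P_{t_0,j}$. These measures are even, and their moments of any fixed order are $\prec1$. Proposition~\ref{prop:compare}, and Lemma~\ref{lem:reg} for the convolution, give
\begin{equation}\label{eq:moments}
\int z^2d\mu_j=1+\Op(\eta),\qquad\int z^rd\mu_j=\av{z^r}_j+\Op(\eta).
\end{equation}
By the definition of $\lambda_j$, it follows that
\begin{equation}\label{eq:flux}
\int z^2d(\mu_{j+1}-\mu_j)=2h\int(\lambda_jz^2-az^r+T)\,d\mu_j+\Op(h^2)\prec h\eta .
\end{equation}

Let $H$ denote relative entropy and $H_j=H(\mu_j|\pi_*)$. By Cauchy--Schwarz and $\int(\sqrt{\mu_j}-\sqrt{\pi_*})^2\le H_j$,
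\[
\lambda_j-\lambda_*=a\int z^rd(\mu_j-\pi_*)+\Op(\eta)\prec\sqrt{H_j}+\eta .
\]
The form of $\pi_\lambda$ gives the identity
\begin{equation}\label{eq:entropy}
H(\mu|\pi_*)=H(\mu|\pi_\lambda)+\frac{\lambda-\lambda_*}{2T}\Big(\int z^2d\mu-1\Big)-H(\pi_*|\pi_\lambda).
\end{equation}
Along the diffusion with constant $\lambda$, the derivative of $H(\cdot|\pi_\lambda)$ is $-T$ times the relative Fisher information \cite[Section 5.2]{BGL14}. As our measures are even, Lemma~\ref{lem:lsi} gives
\[
H(\mu_{j+1}|\pi_{\lambda_j})\le(1-\gamma_0h)H(\mu_j|\pi_{\lambda_j}),\qquad\gamma_0=cT^3\ge cD^{-18}.
\]
By \eqref{eq:entropy} and \eqref{eq:moments}, $H(\mu_j|\pi_{\lambda_j})\ge H_j-\Op(\eta|\lambda_j-\lambda_*|)$. Now apply \eqref{eq:entropy} with $\lambda=\lambda_j$ to $\mu_{j+1}$ and to $\mu_j$, subtract, and use \eqref{eq:flux}:
\[
H_{j+1}-H_j\le-\gamma_0hH_j+\Op\big(h\eta(\sqrt{H_j}+\eta)\big)\le-\tfrac12\gamma_0hH_j+\Op(h\eta^2).
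\]
The density of $\mu_{t_0}$ is at most $1/\eta$, so $H_{t_0}\prec1$. Iterating gives $H_t\prec\eta^2$, and the lemma follows.
\end{proof}

\subsection{Intermediate temperature: the slow mode}\label{sec:slow}
Write $\pi=\pi_*$, $b=b_{\lambda_*}$ and $\cL=\cL_{\lambda_*}$. On $L^2(\pi)$, the operator $-\cL$ is unitarily equivalent to a Schr\"odinger operator with an even confining potential. Its spectrum is therefore discrete and simple, say $0<\gamma<\gamma_2<\cdots$, and its eigenfunctions are alternately even and odd \cite[Chapter 2]{BeSh91}. Lemma~\ref{lem:lsi} gives $\gamma_2\ge cT$. The eigenvalue $\gamma$ is the hopping rate, and we use no lower bound on it. Define
\[
\Pi(z)=\int_{|z|}^\infty\pi,\qquad\Psi(z)=\frac{\gamma\,\Pi(z)}{\pi(z)},\qquad\chi(z)=-\frac1T\int_0^zy\Psi(y)\,dy .
\]
Since $\cL\chi=T(\pi\chi')'/\pi=-\gamma(z\Pi)'/\pi$, we have
\begin{equation}\label{eq:corrector}
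\cL\chi=-\Psi+\gamma|z| .
\end{equation}
The next lemma shows that $\Psi$ dominates the derivatives of the slow eigenfunction, and hence its error terms in Lemma~\ref{lem:ito}. Equation \eqref{eq:corrector} then lets us exchange $\Psi$ for a multiple of $\gamma$.

\begin{lem}\label{lem:slow}
There are $S$ with $D^{20}\le S\prec1$, and a function $\varphi$ with $\cL\varphi=-\gamma\varphi$, such that on $[-2K,2K]$,
\[
|e^{S\cL}\mathrm{id}-\varphi|\le\eta,\qquad\Psi\prec1,\qquad\chi\prec1,\qquad|\Psi'|+\sum_{j=1}^3\big(|\varphi^{(j)}|+|\chi^{(j)}|\big)\prec\Psi .
\]
Here $\Psi$ and $\chi''$ are Lipschitz, and their derivatives are taken almost everywhere.
\end{lem}
\begin{proof}
Let $\varphi$ be the projection of $e^{S\cL}\mathrm{id}$ on the eigenspace of $\gamma$, so that $\|\varphi\|_{L^2(\pi)}\le1$. The remainder $q=e^{S\cL}\mathrm{id}-\varphi$ is odd. By the spectral theorem, $\int(q')^2d\pi\le e^{-2\gamma_2S}$. For $|z|\le3K$, Cauchy--Schwarz gives
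\[
|q(z)|\le e^{-\gamma_2S}\Big(\int_0^{3K}\frac1\pi\Big)^{1/2}\le\exp(CK^r/T-cTS).
\]
This is at most $\eta$ if $S$ is a large enough fixed power of $D$. By Lemma~\ref{lem:reg}, it follows that $\varphi\prec1$ on $[-3K,3K]$.

On that interval $(\log\pi)'\prec1$. So there is $\ell_2=D^{-C}$ such that $\pi$ varies by a factor at most two on $[z,z+\ell_2]$, for each $z\in[0,2K]$. Then $\Pi(z)\ge\ell_2\pi(z)/2$, which gives $\gamma\prec\Psi$. Consider the odd function that vanishes on $[0,z]$, is linear on $[z,z+\ell_2]$, and equals one thereafter. Its variance is at least $c\,\Pi(z)$, and its Dirichlet form is at most $C\pi(z)/\ell_2$. The variational formula for $\gamma$ gives $\Psi(z)\prec1$. Hence $\chi\prec1$. Also $\Psi'=-\gamma\sgn(z)-\Psi\,(\log\pi)'\prec\Psi$.

Integrating $(T\pi\varphi')'=-\gamma\pi\varphi$ yields $T\pi(z)\varphi'(z)=\gamma\int_z^\infty\varphi\,d\pi$. There is no boundary term, because $\varphi'\in L^2(\pi)$. For $0\le z\le2K$, the part of this integral below $3K$ is $\prec\Pi(z)$. The rest has modulus at most $\Pi(3K)^{1/2}$. This is at most $\Pi(2K)$, because $U_{\lambda_*}(3K)/2-U_{\lambda_*}(2K+1)\ge cK^r$. Thus $\varphi'\prec\Psi$, and clearly $\chi'\prec\Psi$. The higher derivatives are bounded by using and differentiating
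\[
T\varphi''=-b\varphi'-\gamma\varphi,\qquad T\chi''=-b\chi'-\Psi+\gamma|z| .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:mid}
In the intermediate range, with probability $1-o(1)$, $m_t\prec\eta$ for all $t\le\tau$.
\end{prop}
\begin{proof}
Take $S=nh$ from Lemma~\ref{lem:slow}. By Lemma~\ref{lem:lambda}, for $t\ge n$ we may use the constant sequence $\lambda_*$ in Proposition~\ref{prop:compare}. This gives
\begin{equation}\label{eq:slave}
m_{t+n}=\av{w\varphi}_t+\Op(\eta)\qquad(t\ge n,\ t+n\le\tau).
\end{equation}
If $\tau<2n$, then \eqref{eq:window} already gives the claim. Otherwise \eqref{eq:slave} and \eqref{eq:window} give $\av{w\varphi}_n\prec\eta$.

Let $\eta_1=D^{C_1}\eta$, with $C_1$ to be chosen. For each sign, consider
\[
Y_t=\pm\av{w\varphi}_t+\eta_1\av{\chi}_t,\qquad t\ge n .
\]
Stop at $\tau$, or earlier if the bound of Lemma~\ref{lem:lambda} fails. Since $\Psi'\prec\Psi$, the function $\Psi$ varies by a bounded factor over distances $\sqrt\eta$. So Lemmas~\ref{lem:ito} and~\ref{lem:slow}, together with \eqref{eq:corrector}, give before stopping
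\begin{gather*}
\E_t\Delta Y_t=h\big[\mp\gamma\av{w\varphi}-\eta_1\av\Psi+\eta_1\gamma\av{|z|}\big]+\Op(h\eta)\av\Psi,\\
\E_t(\Delta Y_t)^2\prec h\eta^2\av\Psi,\qquad\Delta Y_t\prec\eta .
\end{gather*}
The exponents here do not depend on $C_1$, because $\eta_1\le1$. Take $\alpha=1/\eta_1$. For $C_1$ large, $\alpha|\Delta Y_t|\le1$, and the term $-h\eta_1\av\Psi$ absorbs all the errors. As $\av{|z|}\le1$, we obtain
\[
\E_t\Delta Y_t+\alpha\E_t(\Delta Y_t)^2\le-h\gamma\big(\pm\av{w\varphi}_t-\eta_1\big).
\]

Let $A=D^{C_2}\eta$ with $C_2$ large. Since $\chi\prec1$, the right side is non-positive whenever $Y_t\ge A$. Apply Lemma~\ref{lem:barrier} from time $n$, on the event $\{Y_n\le A\}$. By the first paragraph, this event covers the case $\tau\ge2n$ up to probability $o(1)$. We conclude that $\av{w\varphi}_t\prec\eta$ for $n\le t\le\tau$, and \eqref{eq:slave} finishes the proof.
\end{proof}

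\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:lower}}}]
For $\delta>1/d$, Proposition~\ref{prop:large} gives \eqref{eq:goal}. For $\delta\le1/d$, Sections~\ref{sec:hot} and~\ref{sec:cold} and Proposition~\ref{prop:mid} show that $m_t\prec\eta$ for all $t\le\tau$, with probability $1-o(1)$. Together with Proposition~\ref{prop:deloc}, this shows that all three bounds in \eqref{eq:tau} hold at time $\tau$, provided $\varepsilon$ is small. Hence $\tau=N$, and \eqref{eq:goal} follows. All estimates were uniform in $\delta$. It remains to take $\varepsilon$ so small that the factors $D^C$ in \eqref{eq:goal} are at most $d^\zeta$.
\end{proof}

\section{Recovery up to the threshold}\label{sec:upper}

We finish by showing that for $k\le r$ the signal acts before the wells can stop it. Here constants may also depend on the moment bounds for $w$, and $\varepsilon$ is small in terms of $\zeta$.

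\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:upper}}}]
Choose a large constant $C_1$, and then a large constant $A$. Constants below do not depend on $A$. Set
\[
n=\Big\lceil\frac{C_1}\delta\int_{A\eta}^2x^{1-k}dx\Big\rceil\le n_*,\qquad\varsigma=\delta\sqrt{dn},\qquad q_i=1+|w_i|+|z_{0,i}| .
\]
Then $\varsigma\prec d^{-\zeta/2}$ if $k<r$, and $\varsigma\prec\eta d^{-\zeta/2}$ if $k=r$. With probability $1-o(1)$, $\|q\|_\infty\prec1$ and the finitely many empirical moments of $q$ used below are bounded by constants. We restrict to this event.

\smallskip\noindent\emph{Step 1: a reference trajectory.}
If $k<r$, let $\bar z_t=z_0$ for all $t$. If $k=r$, let $\delta'=\delta c_*\eta^{r-2}$, so that $\delta'n\le CA^{2-k}$ is small, and define
\[
\bar z_0=z_0,\qquad\Delta\bar z_{t,i}=\delta'\big(\av{\bar z^r}_t\,\bar z_{t,i}-\bar z_{t,i}^{\,r-1}\big).
\]
By induction, $0\le\bar z_{t,i}/z_{0,i}\le2$ for $t\le n$, and the moduli $|\bar z_{t,i}|$ depend only on the moduli of $z_0$.

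Let $V=\max_{t\le n}|\av{w\bar z^{r-1}}_t|$. Apply Khintchine's inequality, in the signs of $z_0$, to the initial value and to each increment. The triangle inequality gives $\|V\|_{L^p}\le C\sqrt p\,\eta$ for all $p\ge2$. Hence $\PP(V>CA\eta)\le e^{-A^2}$ for a suitable $C$. On the other hand, $\PP(m_0\ge A\eta)\to\PP(G\ge A)\ge2e^{-A^2}$. With probability bounded away from zero, we therefore have
\[
m_0\ge A\eta,\qquad V\le Cm_0 .
\]
We condition on such an initial point.

\smallskip\noindent\emph{Step 2: the signal and the noise.}
Let $I_t=m_0+\delta\sum_{j<t}\Gamma_j$. Let $\tau$ be the minimum of $n$ and the first time at which $m_t\ge1/2$, or at which one of the following fails:
\begin{equation}\label{eq:boot}
|z_{t,i}|\le8q_i\ \text{ for all }i,\qquad I_t/2\le m_t\le2I_t .
\end{equation}
Let $t<\tau$, and suppose inductively that $I_t\ge m_0$, so that $m=m_t\ge A\eta/2$. Expand $\Gamma_t$ by \eqref{eq:edge}. The terms with no higher cumulant sum to
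\[
\sum_{j\ge k}\frac{(\E f^{(j)}(G))^2}{(j-1)!}\,m^{j-1}.
\]
By \eqref{eq:boot}, the operator of order $j\ge4$ has coefficients at most $C\eta^{j-2}\le C(\eta/m)^2m^{j/2}$. So the other terms total at most $CA^{-2}m^{k-1}$. Thus $cm_t^{k-1}\le\Gamma_t\le Cm_t^{k-1}$. In particular $I_t$ is increasing, and $I_\tau\le1+o(1)$.

By \eqref{eq:update} and Lemma~\ref{lem:drift},
\begin{align}
\Delta z_{t,i}&=\delta\Gamma_t(w_i-m_tz_{t,i})+\delta\eta^{r-2}\big[c_*(\av{z^r}_tz_{t,i}-z_{t,i}^{r-1})+e_{t,i}\big]+\Delta\Xi_{t,i},\label{eq:zrec}\\
\Delta m_t&=\delta\Gamma_t(1-m_t^2)+\delta\eta^{r-2}B_t+\Delta\Xi_t',\label{eq:mrec}
\end{align}
where $B_t=c_*(\av{z^r}_tm_t-\av{wz^{r-1}}_t)+\Op(m_t^\iota)$. The processes $\Xi$ and $\Xi'$ start at zero and collect the martingale and normalization terms. We have $1-\rho\prec\delta^2d$. With Freedman's inequality, this shows that with probability $1-o(1)$, for all $t\le\tau$,
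\[
\|\Xi_t\|_\infty\prec\varsigma,\qquad\Xi'_t\prec\varsigma\eta+\varsigma^2I_t .
\]
In particular $\Xi'_t=o(I_t)$.

\smallskip\noindent\emph{Step 3: the coordinates.}
We claim that for $t\le\tau$,
\begin{equation}\label{eq:close}
|z_{t,i}-\bar z_{t,i}|\le\tfrac{11}2I_tq_i+\Op\big(\varsigma+\eta\mathbf 1\{k<r\}\big).
\end{equation}
The first term of \eqref{eq:zrec} has modulus at most $5\delta\Gamma_tq_i$. If $k<r$, the second term sums to $\Op(\delta n\eta^{r-2})\prec\eta$, and the claim follows.

If $k=r$, let $E_t=\max_i|z_{t,i}-\bar z_{t,i}-\Xi_{t,i}|/q_i$. Since $r-1$ is odd, $z_i^{r-1}-\bar z_i^{\,r-1}$ equals $z_i-\bar z_i$ times a non-negative factor that is $\prec1$. As $c_*>0$, this term is contracting. Also $|\av{z^r}_t-\av{\bar z^r}_t|\le CE_t+\Op(\varsigma)$. Hence
\[
E_{t+1}\le(1+C\delta')E_t+5\delta\Gamma_t+\Op\big(\delta\eta^{k-2}(\varsigma+m_t^2)\big).
\]
The last term is $o(\delta\Gamma_t)$, because $m_t\ge\eta$ and $k\ge4$. Since $\delta'n$ is small, Gronwall's inequality gives \eqref{eq:close}. In both cases, the first bound in \eqref{eq:boot} therefore holds at time $\tau$.

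\smallskip\noindent\emph{Step 4: the overlap.}
We check that $\eta^{r-2}|B_t|\le\Gamma_t/10$ for $t<\tau$. If $k\le r-2$, then $\eta^{r-2}B_t\prec\eta^k\le\eta m_t^{k-1}$. If $k=r-1$, then $\iota\ge1$, and \eqref{eq:close} with $V\le Cm_0$ gives
\[
\eta^{r-2}B_t\prec\eta^{k-1}(m_t+\varsigma)\le(\eta+\varsigma)m_t^{k-1}.
\]
If $k=r$, then $\iota=2$, and the same bounds give
\[
\eta^{r-2}|B_t|\le C\eta^{k-2}m_t+\Op\big(\eta^{k-2}(\varsigma+m_t^2)\big)\le\big(CA^{2-k}+o(1)\big)m_t^{k-1}.
\]
This proves the inequality in every case.

Summing \eqref{eq:mrec} now gives $\frac35I_t\le m_t\le\frac65I_t$ for $t\le\tau$. So neither bound in \eqref{eq:boot} fails. Moreover $I_{t+1}\ge I_t+c\delta I_t^{k-1}$ and $I_{t+1}\le2I_t$ for $t<\tau$. Therefore $\int_{I_0}^{I_\tau}x^{1-k}dx\ge c\delta\tau$. Since $A\eta\le I_0\le I_\tau\le2$, this forces $\tau<n$ when $C_1$ is large. Hence $m_\tau\ge1/2$.
\end{proof}

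\end{document}
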